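\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\var}{{\rm var}}
\newcommand{\osc}{{\rm osc}}
\newcommand{\HS}{{\rm HS}}

\begin{document}

\begin{center}
{\huge\bf A nonparametric test for hidden\\[0.2cm] covariates in Cox processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We observe $n$ copies of a Cox process with bounded intensity, each with a covariate path. We test whether the intensity is a function of time and of the current covariate, against the presence of a hidden random effect (a frailty). No smoothness is assumed on this function. The problem cannot be solved for a static continuous covariate, but we show that it can be when the covariate moves. For uniformly elliptic diffusions on the $d$-dimensional torus, with unknown measurable coefficients and an initial density bounded above and below, we compare copies at the times their covariates meet. The statistic is asymptotically normal if $d\le5$. The minimax separation rate is $n^{-1/2}\vee n^{-4/(d+2)}$ when the law of the diffusion is known. Our statistic attains it without this knowledge, up to a logarithmic factor if $d\ge6$. This holds against positively correlated frailties, and against all frailties if $d\le3$ or if the marginal densities have three derivatives. For an arbitrary covariate process with known law, a variational formula gives the minimax rate up to a logarithmic factor.
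\end{abstract}

\section{Introduction}

A Cox process is a Poisson process whose intensity is random. In applications this randomness is attributed to covariates, of which only some are recorded. Cadre, Massiot and Truquet (2016) showed how to decide, from $n$ independent copies of the process, whether any covariate is needed at all: one compares the empirical variance and mean functions. Their test rejects the Poisson hypothesis for the arrivals at a call center, and they suggest that variables such as the weather might reduce the overdispersion. This raises the next question. Once such variables are recorded, do they explain all of the overdispersion, or is some covariate still hidden?

The same question is asked in other areas. In neuroscience, hidden fluctuations of excitability are separated from the effect of a stimulus by presenting the same stimulus many times (Goris et al., 2014). In credit risk the covariates cannot be repeated, and their effect has to be modeled. Das et al.\ (2007) found more clustering of defaults than their fitted intensities allowed, while Lando and Nielsen (2010) found that the rejection disappears under another specification. This is the basic difficulty: an error in the effect of the recorded covariates looks like a hidden covariate.

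We therefore leave this effect entirely free. Given $n$ copies of a Cox process $N$ and of a covariate process $X$, we test ${\bf H_0}$: the intensity is $f(t,X_t)$ for some bounded measurable $f$, vs ${\bf H_1}$: it is the sum of such a term and of a frailty, that is, a nonzero process which is centered given $X$.

The methods known to us all restrict $f$. Score tests for overdispersion take it to be parametric (Dean and Lawless, 1989; Gu, 2016). The local independence test of Christgau et al.\ (2023) needs two nuisance estimators whose errors have product $o(n^{-1/2})$. For static covariates in dimension $d$, the closest problem is variance estimation in nonparametric regression (Robins et al., 2008; Shen et al., 2020; Dobriban et al., 2026). With an $s$-H\"older regression function, $s\le1$, its minimax rate is $n^{-1/2}\vee n^{-4s/(d+4s)}$ (see Aronow and Lopatto, 2026), which degenerates as $s\to0$. This agrees with the impossibility of testing conditional independence without assumptions (Shah and Peters, 2020).

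We show that the motion of the covariate can replace the smoothness of its effect. Let $X$ be a uniformly elliptic diffusion on the $d$-dimensional torus, with an initial density bounded above and below. We prove that the smallest detectable excess variance has order
$$n^{-1/2}\vee n^{-4/(d+2)}$$
when the law of $X$ is known. Our main result is that this knowledge can be dispensed with. We construct a statistic that estimates neither $f$ nor the coefficients of the diffusion, which need only be measurable. For $d\le5$ it is asymptotically normal, and it detects the same $n^{-1/4}$ perturbations of the intensity as the test of Cadre et al.\ does without covariates. For $d\ge6$ it attains the rate above within a factor $(\log n)^{2/(d+2)}$. These uniform power results hold against positively correlated frailties, and against all frailties if $d\le3$ or if the marginal densities of $X$ have three derivatives. We also determine the rate, within a logarithmic factor, for every covariate process with known law.

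Several ingredients have precedents. Matching observations with close static covariates is the method of M\"uller et al.\ (2003) and Shen et al.\ (2020); there the bias is controlled by the continuity of the regression function. Here it is controlled by a forward and a backward martingale, a device related to the decomposition of Lyons and Zheng (1988). The smoothing effect of integration along a Markov path is familiar from Kipnis and Varadhan (1986). Our tests for a known law are quadratic statistics in the tradition of Bickel and Ritov (1988). The lower bound uses the arcsine inequality of Nesterov (1998), and it is matched by convex duality, in the spirit of Polyanskiy and Wu (2019).

Section~\ref{section:test} presents the statistic, its limiting distribution, its behavior under local alternatives and the separation rates. The four remaining sections contain the proofs.

\section{Tests for hidden covariates}\label{section:test}

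\subsection{Principle of the test}

The observation period is $[0,1]$. The covariate $X$ is a c\`adl\`ag process with values in a Polish space $E$, and $\lambda$ is a measurable process with values in $[0,L]$. Given $(X,\lambda)$, $N$ is a Poisson process with intensity $\lambda$. We set $\Lambda(t)=\int_0^t\lambda_s\dd s$ and $Z_t=(t,X_t)$. We assume throughout that, for some Borel function $f$ with values in $[0,L]$,
\begin{equation}\label{model}
\lambda_t=f(Z_t)+\varphi_t\quad\mbox{with}\quad \E[\varphi_t|X]=0,\qquad t\in[0,1].
\end{equation}
This holds, for instance, if $\lambda_t$ is any bounded function of $t$, $X_t$ and a hidden process independent of $X$. We call $\varphi$ the frailty. It is {\it positively correlated} if $\E[\varphi_s\varphi_u|X]\ge0$ for all $s,u$. Its size is the residual overdispersion
$$V=\int_0^1\E\big[\var(N_t|X)-\E[N_t|X]\big]\dd t=\int_0^1\E\Big(\int_0^t\varphi_s\dd s\Big)^2\dd t.$$
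The data $(X^{(i)},N^{(i)})$, $i=1,\dots,n$, with $n\ge4$, are independent copies of $(X,N)$, and the problem is
$${\bf H_0}:\ V=0\quad\mbox{vs}\quad{\bf H_1}:\ V>0.$$

We now say in what sense $X$ moves. Fix $\gamma>0$, $B\ge1$, a probability measure $\mu$ on $E$ and, for each $\delta\in\,]0,1]$, a finite Borel partition $\mathcal P_\delta$ of $E$ whose cells satisfy $\delta^\gamma/B\le\mu(A)\le B\delta^\gamma$. Densities are taken with respect to $\mu$ or $\mu\otimes\mu$, and are jointly measurable in all their arguments.

\medskip
\noindent{\bf Assumption M.}
\begin{itemize}
\item[(M1)] $X$ is a Markov process, and each $X_t$ has a density $p_t$ with $1/B\le p_t\le B$.
\item[(M2)] For $s<u$, the pair $(X_s,X_u)$ has a density $p_{s,u}\le B(u-s)^{-\gamma}$.
\item[(M3)] If $\delta/2\le u-s\le\delta$ and $x,y\in A\in\mathcal P_\delta$, then $p_{s,u}(x,y)\ge1/(B\mu(A))$.
\end{itemize}

\noindent{\bf Example.} Let $E$ be the $d$-dimensional unit torus, $\mu$ the Lebesgue measure and $\mathcal P_\delta$ the grid of mesh $1/\lceil\delta^{-1/2}\rceil$. Let $X$ have generator $\nabla\cdot(a(t,x)\nabla)+b(t,x)\cdot\nabla$, where $a$ and $b$ are bounded and measurable and $a$ is symmetric and uniformly elliptic. Let $X_0$ have a density bounded above and below. By Aronson (1968), the transition density of the lifted process on $\mathbb R^d$ over a time $r\le1$ lies between $K^{-1}r^{-d/2}e^{-K|x-y|^2/r}$ and $Kr^{-d/2}e^{-|x-y|^2/(Kr)}$, where $K$ depends only on $d$ and the bounds on $a$ and $b$. Hence Assumption M holds with $\gamma=d/2$.

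\medskip
The idea of the test is the following. Under ${\bf H_0}$, the past and the future of $N$ are independent given $X_t$. So if the covariates of two copies meet at time $t$, the difference of their counts before $t$ is uncorrelated with the difference after $t$, whatever $f$ is. A frailty carries information across the meeting.

We declare that two covariates meet when they lie in the same cell of $\mathcal P_\delta$. Choose {\it weights} $\omega_t(A)$, measurable in $t$, such that
\begin{equation}\label{weights}
\mu(A)/(2B)\le\omega_t(A)\le2B\mu(A),\qquad A\in\mathcal P_\delta.
\end{equation}
The simplest choice is $\omega_t(A)=\mu(A)$. For $i\ne j$ and $s<u$, let
$$\chi^{ij}_t=\sum_{A\in\mathcal P_\delta}\frac{\mathbf 1_{\{X^{(i)}_t\in A,\ X^{(j)}_t\in A\}}}{\omega_t(A)},\qquad W_{ij}(s,u)=\frac1{u-s}\int_s^u\chi_t^{ij}\dd t.$$
With $D^{ij}=N^{(i)}-N^{(j)}$, our statistic is
$$\hat S=\binom n2^{-1}\sum_{i<j}h_{ij},\qquad h_{ij}=\iint_{s<u}(1-u)\,W_{ij}(s,u)\dd D^{ij}_s\dd D^{ij}_u.$$
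If there is no covariate and we put $W_{ij}=1$, then $\hat S$ is the integral of the empirical variance minus the empirical mean, which is the statistic $\hat S_2$ of Cadre et al.\ (2016).

For $x\in A\in\mathcal P_\delta$, set $q_t(x)=\P(X_t\in A)/\omega_t(A)$, so that $1/(2B^2)\le q_t\le2B^2$. Define
$$\theta=2\iiint_{s<t<u}\frac{1-u}{u-s}\,\E\big[q_t(X_t)\varphi_s\varphi_u\big]\dd s\dd t\dd u,\qquad \eta^2=\int_0^1\E\big(q_t(X_t)-1\big)^2\dd t,$$
and $I(\delta)=\int_0^1(\delta\vee r)^{-\gamma}\dd r$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$, $B$, $\gamma$ and the error level $\alpha\in\,]0,1[$.

\begin{theo}\label{main} Suppose that Assumption M holds, and let $\delta\in\,]0,1]$.

(i) We have
$$|\E\hat S-\theta|\le C\delta\quad\mbox{and}\quad\var(\hat S)\le C\Big(\frac1n+\frac{I(\delta)\log(e/\delta)}{n^2}\Big).$$

(ii) If $|\varphi|\le\ell$, then $|\theta-V|\le C\ell\,\eta\sqrt V$. In particular, $\theta=0$ under ${\bf H_0}$.

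(iii) If the frailty is positively correlated, then $\theta\ge V/(2B^2)$.
\end{theo}

The essential point is the bias bound in {\it (i)}. The function $f$ may oscillate between $0$ and $L$ inside every cell, so that two matched copies can have quite different intensities. For a diffusion, the bias is nevertheless at most of the order of the squared diameter of a cell.

\subsection{Testing ${\bf H_0}$ vs ${\bf H_1}$}

Set
$$\delta_n=\Big(\frac{\log n}{n^2}\Big)^{1/(\gamma+1)},\qquad\hat\tau^2=\frac4n\sum_{i=1}^n\Big(\frac1{n-1}\sum_{j\ne i}h_{ij}-\hat S\Big)^2.$$
From now on the weights may be random, provided they are independent of the copies used in $\hat S$. In that case $\theta$ and $\eta$ are computed with the weights held fixed.

\begin{theo}\label{clt} Let $\gamma<3$ and $\delta=\delta_n$. Along any sequence of models that satisfy Assumption M and $\inf_n\E N_1>0$, and for any weights,
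$$\sqrt n\,\frac{\hat S-\theta}{\hat\tau}\ \stackrel{\rm(law)}\longrightarrow\ \mathcal N(0,1).$$
Moreover, with probability tending to one, $\hat\tau$ lies in a fixed compact subset of $]0,\infty[$.
\end{theo}

Let $z_{1-\alpha}$ be the standard normal quantile of order $1-\alpha$. For $\gamma<3$, the rejection region
\begin{equation}\label{region}
\big\{\sqrt n\,\hat S\ge z_{1-\alpha}\,\hat\tau\big\}
\end{equation}
therefore has asymptotic level $\alpha$. This holds uniformly over the laws of $X$ that satisfy Assumption M and over all $f$ with $\E N_1$ bounded away from zero. With the weights $\mu(A)$, the test does not require knowledge of $L$ or $B$.

\subsection{Local alternative}

Fix $f$ and the law of a pair $(X,\Delta)$, where $X$ satisfies Assumption M and $\Delta$ is a bounded measurable process with $\E[\Delta_t|X]=0$ and $\int_0^1\E(\int_0^t\Delta_s\dd s)^2\dd t>0$. For a sequence of positive numbers $d_n$, consider
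$${\bf H_1^{\it n}}:\ \lambda_t=f(Z_t)+d_n\Delta_t\in[0,L].$$
A constant sequence gives a fixed alternative.

If $\tilde p_t$ is an estimator of $p_t$ with values in $[1/B,B]$, computed from independent paths, one may take $\omega_t(A)=\int_A\tilde p_t\dd\mu$. By the Cauchy--Schwarz inequality on each cell,
\begin{equation}\label{eta}
\eta^2\le C\int_0^1\|\tilde p_t-p_t\|^2_{L^2(\mu)}\dd t.
\end{equation}

\begin{cor}\label{local} Let $\gamma<3$. Assume that $\Delta$ is positively correlated, or that $\eta\to0$ in probability. Then the power of \eqref{region} under ${\bf H_1^{\it n}}$ tends to one if and only if $\sqrt n\,d_n^2\to\infty$.
\end{cor}

This is the threshold found by Cadre et al.\ (2016) in the absence of covariates. No rate is required of $\eta$. In the Example, a truncated histogram with slowly decreasing mesh gives $\eta\to0$ for every fixed law of $X$.

\subsection{Separation rates}

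Let $\mathcal X$ be a set of laws for $X$, and consider all the models \eqref{model} in which the law of $X$ belongs to $\mathcal X$. The separation rate $R_n(\mathcal X)$ is the infimum of the $\rho>0$ for which some test $\psi$ satisfies
$$\sup_{V=0}\P(\psi=1)+\sup_{V\ge\rho}\P(\psi=0)\le\alpha.$$
We write $R_n^+(\mathcal X)$ when only positively correlated frailties are allowed. Let $\mathcal X_M$ be the set of all laws that satisfy Assumption M, and put
$$r_n=n^{-1/2}\vee n^{-2/(\gamma+1)},\qquad\bar r_n=n^{-1/2}\vee\delta_n.$$

\begin{theo}\label{rates}
(i) For every $P\in\mathcal X_M$, we have $c\,r_n\le R_n^+(\{P\})\le R_n(\{P\})\le Cr_n$.

(ii) $R_n^+(\mathcal X_M)\le C\bar r_n$.

(iii) $R_n(\mathcal X_M)\le C\big(n^{-1/2}\vee(n^{-1}\log n)^{1/\gamma}\big)$.

(iv) Let $\mathcal X\subset\mathcal X_M$. Suppose that an estimator based on $\lfloor n/2\rfloor$ paths satisfies $\E\int_0^1\|\tilde p_t-p_t\|_{L^2(\mu)}^2\dd t\le\varepsilon_n$ throughout $\mathcal X$. Then $R_n(\mathcal X)\le C(\bar r_n+\varepsilon_n)$.

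The bounds (ii)--(iv) are attained by rejecting for large values of $\hat S$, with suitable $\delta$ and weights.
\end{theo}

\begin{cor}\label{diff} Let $\mathcal X$ be a nonempty set of diffusions as in the Example, with common bounds on the coefficients, the ellipticity and the initial density. Then
$$\begin{array}{ll}
c\,n^{-1/2}\le R_n^+(\mathcal X)\le Cn^{-1/2}&\mbox{if }d\le5,\\[0.15cm]
c\,n^{-4/(d+2)}\le R_n^+(\mathcal X)\le Cn^{-4/(d+2)}(\log n)^{2/(d+2)}&\mbox{if }d\ge6.
\end{array}$$
The same bounds hold for $R_n(\mathcal X)$ if $d\le3$. They hold for $R_n(\mathcal X)$ in every dimension if $\int_0^1\|p_t\|_{H^3}^2\dd t\le B$ throughout $\mathcal X$, where $H^3$ is the Sobolev space of order three.
\end{cor}

\noindent{\bf Remark.} Two questions remain open when the law of $X$ is unknown. We do not know whether the logarithm is necessary for $d\ge6$. Nor do we know the rate for $d\ge4$ when the marginal densities are rough and the frailty may also have negative correlations. In that case we only have the bounds {\it (i)} and {\it (iii)}.

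\subsection{Arbitrary covariate processes}

We now drop Assumption M and suppose instead that the law $P$ of $X$ is known. Let $\nu({\rm d}t,{\rm d}x)={\rm d}t\,\P(X_t\in{\rm d}x)$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu)$. For $g\in L^2(\nu)$, set
$$Q(g)=\int_0^1\E\Big(\int_0^tg(Z_s)\dd s\Big)^2\dd t\ \le\ \langle g,g\rangle.$$
A finite family $(g_k)$ of Borel functions is called {\it admissible} if
$$\sum_kg_k^2\le1\mbox{ everywhere}\quad\mbox{and}\quad\sum_{k,l}\langle g_k,g_l\rangle^2\le\frac1{n^2}.$$
Let $\kappa_n$ be the supremum of $\sum_kQ(g_k)$ over the admissible families, and put $\rho_n=n^{-1/2}+\kappa_n$.

\begin{theo}\label{general} For every law $P$, with constants that depend only on $L$ and $\alpha$,
$$c\,\rho_n\le R_n(\{P\})\le C\rho_n\big(1+|\log\rho_n|\big).$$
In particular, $R_n(\{P\})\to0$ if and only if $\kappa_n\to0$.
\end{theo}

Suppose for instance that $X_t=X_0$ has an atomless law. The indicators of $n^2$ disjoint sets of equal probability form an admissible family, so that $\kappa_n\ge1/3$. The separation rate then does not tend to zero, although the law of the covariate is known.

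\section{Proof of Theorem \ref{main}}

In this section Assumption M holds. We omit the indices $ij$ when $(i,j)=(1,2)$.

\subsection{Auxiliary results}

For a bounded Borel function $g$ on $E$, let
$$\osc(g)=\sum_{A\in\mathcal P_\delta}\min_{y\in\mathbb R}\int_A(g-y)^2\dd\mu.$$
For $s<t<u$, let $a_{s,t}(x)=\E[f(Z_s)|X_t=x]$ and $b_{t,u}(x)=\E[f(Z_u)|X_t=x]$. The densities provide jointly measurable versions of these functions.

\begin{lem}\label{osc} For all $s,u\in[0,1]$,
$$\int_s^1\osc(a_{s,t})\dd t\le2BL^2\delta\quad\mbox{and}\quad\int_0^u\osc(b_{t,u})\dd t\le2BL^2\delta.$$
\end{lem}

\noindent{\bf Proof.} Let $t,t'\in[0,1]$ with $|t-t'|=\delta$, and let $g,g'$ be bounded Borel functions. By (M3),
\begin{equation}\label{minor}
\E\big(g(X_t)-g'(X_{t'})\big)^2\ge\sum_{A\in\mathcal P_\delta}\int_A\int_A\frac{(g(x)-g'(y))^2}{B\mu(A)}\,\mu({\rm d}x)\mu({\rm d}y)\ge\frac{\osc(g)}B.
\end{equation}
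Fix $u$. By the Markov property, $Y_t=b_{t,u}(X_t)$, $t<u$, is a martingale with values in $[0,L]$. Put $v(t)=\E Y_t^2$. For $\delta\le t<u$, inequality \eqref{minor} gives
$$\osc(b_{t,u})\le B\,\E(Y_t-Y_{t-\delta})^2=B\big(v(t)-v(t-\delta)\big).$$
If $u>\delta$, the integral of the right-hand side over $[\delta,u[$ equals $B(\int_{u-\delta}^uv-\int_0^\delta v)\le BL^2\delta$. For $t<\delta$ we use $\osc(b_{t,u})\le L^2$. This proves the second inequality.

For fixed $s$, the Markov property gives $a_{s,t}(X_t)=\E[f(Z_s)|X_r,\ r\ge t]$ for $t>s$. This is a backward martingale, and the same argument with $t'=t+\delta$ proves the first inequality. $\Box$

\begin{lem}\label{bias} Let $F_s=f(Z^{(1)}_s)-f(Z_s^{(2)})$. Then
$$\iiint_{s<t<u}\frac{|\E[\chi_tF_sF_u]|}{u-s}\dd s\dd t\dd u\le8\pi B^4L^2\delta.$$
\end{lem}

\noindent{\bf Proof.} The process $(X^{(1)},X^{(2)})$ is Markov, so $F_s$ and $F_u$ are independent given its value at time $t$. Hence
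$$\E[\chi_tF_sF_u]=\E\Big[\chi_t\big(a_{s,t}(X^{(1)}_t)-a_{s,t}(X^{(2)}_t)\big)\big(b_{t,u}(X^{(1)}_t)-b_{t,u}(X^{(2)}_t)\big)\Big].$$
By (M1) and \eqref{weights}, every bounded $g$ satisfies
$$\E\Big[\chi_t\big(g(X^{(1)}_t)-g(X_t^{(2)})\big)^2\Big]\le\sum_A\frac{2B^3}{\mu(A)}\int_A\int_A\big(g(x)-g(y)\big)^2\mu({\rm d}x)\mu({\rm d}y),$$
and the right-hand side equals $4B^3\osc(g)$. Therefore
$$|\E[\chi_tF_sF_u]|\le4B^3\,\osc(a_{s,t})^{1/2}\,\osc(b_{t,u})^{1/2}.$$
Hilbert's inequality states that $\int_0^\infty\!\int_0^\infty|g(x)g'(y)|(x+y)^{-1}\dd x\dd y\le\pi\|g\|_2\|g'\|_2$ (Hardy et al., 1952, Theorem 316). We apply it for fixed $t$, with $x=t-s$ and $y=u-t$. The integral in the lemma is then at most
$$4\pi B^3\int_0^1\Big(\int_0^t\osc(a_{s,t})\dd s\Big)^{1/2}\Big(\int_t^1\osc(b_{t,u})\dd u\Big)^{1/2}\dd t.$$
The Cauchy--Schwarz inequality in $t$, Fubini's theorem and Lemma \ref{osc} complete the proof. $\Box$

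\begin{lem}\label{xi} Suppose that $|\varphi|\le\ell$, and set
$$\xi_t=\int_0^t\int_t^1\frac{1-u}{u-s}\,\varphi_s\varphi_u\dd u\dd s.$$
Then $|\xi_t|\le\ell^2$ and $\int_0^1\E\xi_t^2\dd t\le C\ell^2V$.
\end{lem}

\noindent{\bf Proof.} The first bound holds because $\int_0^t\int_t^1(u-s)^{-1}\dd u\dd s\le\log2$. For the second, write $(u-s)^{-1}=\int_0^\infty e^{-r(u-s)}\dd r$. Then $\xi_t=\int_0^\infty U_r^-U_r^+\dd r$, where
$$U_r^-=\int_0^te^{-r(t-s)}\varphi_s\dd s,\qquad U_r^+=\int_t^1e^{-r(u-t)}(1-u)\varphi_u\dd u.$$
Clearly $|U_r^\pm|\le\ell/r$. Let $\Gamma(t)=\int_0^t\varphi_s\dd s$ on $[0,1]$ and $\Gamma=0$ elsewhere, and let $\Gamma^*(t)=\sup_{y>0}y^{-1}\int_{t-y}^{t+y}|\Gamma|$. Integration by parts gives
\begin{eqnarray*}
U_r^-&=&\Gamma(t)-r\int_0^te^{-r(t-s)}\Gamma(s)\dd s,\\
U_r^+&=&-(1-t)\Gamma(t)+\int_t^1e^{-r(u-t)}\big(1+r(1-u)\big)\Gamma(u)\dd u.
\end{eqnarray*}
Each of $|\Gamma(t)|$, $\int|\Gamma|$ and $r\int e^{-r|t-s|}|\Gamma(s)|\dd s$ is at most $\Gamma^*(t)$. Thus $|U_r^\pm|\le3\Gamma^*(t)$, and
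$$|\xi_t|\le\int_0^\infty\min\big(3\Gamma^*(t),\ell/r\big)^2\dd r=6\ell\,\Gamma^*(t).$$
The Hardy--Littlewood maximal inequality gives $\int(\Gamma^*)^2\le C\int\Gamma^2$, and $\E\int\Gamma^2=V$. $\Box$

\begin{lem}\label{mom} Let $\bar h_i=\E[h_{ij}|X^{(i)},N^{(i)}]$, where $j\ne i$. Then
$$|\bar h_1|\le2B^2\big(N^{(1)}_1+L\big)^2\quad\mbox{and}\quad\E h_{12}^2\le CI(\delta)\log(e/\delta).$$
\end{lem}

\noindent{\bf Proof.} Given the covariates and the intensities, $\Pi=N^{(1)}+N^{(2)}$ is a Poisson process with intensity at most $2L$, and
\begin{equation}\label{dom}
|h_{12}|\le\iint_{s<u}W(s,u)\dd\Pi_s\dd\Pi_u.
\end{equation}
Since $\E[\chi_t|X^{(1)}]=q_t(X^{(1)}_t)$, we have $\E[W(s,u)|X^{(1)}]\le2B^2$. In \eqref{dom}, integrate first over $N^{(2)}$, using $\lambda^{(2)}\le L$, and then over $X^{(2)}$. This gives the first bound.

Extend $W$ by symmetry. By the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), the conditional second moment of the right-hand side of \eqref{dom} is at most
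$$C\Big[\Big(\iint W\Big)^2+\int\Big(\int W(s,u)\dd u\Big)^2\dd s+\iint W^2\Big]\le3C\iint W^2.$$
By (M1), (M2) and the size of the cells,
$$\P(X_t\in A,X_{t'}\in A')\le B^2\mu(A)\mu(A')\,(\delta\vee|t-t'|)^{-\gamma}.$$
It follows that
$$\E[\chi_t\chi_{t'}]=\sum_{A,A'}\frac{\P(X_t\in A,X_{t'}\in A')^2}{\omega_t(A)\,\omega_{t'}(A')}\le C(\delta\vee|t-t'|)^{-\gamma}.$$
We average over $t,t'\in[s,u]$ and use $I(\delta)\ge\delta^{1-\gamma}$:
$$\E W(s,u)^2\le C\min\Big(\delta^{-\gamma},\frac{I(\delta)}{u-s}\Big)\le\frac{CI(\delta)}{\delta\vee(u-s)}.$$
Integration over $s<u$ gives the second bound. $\Box$

\subsection{Proof of Theorem \ref{main}}

Conditioning on the covariates and the intensities, we get
$$\E\hat S=\iiint_{s<t<u}\frac{1-u}{u-s}\,\E\Big[\chi_t\big(\lambda_s^{(1)}-\lambda_s^{(2)}\big)\big(\lambda_u^{(1)}-\lambda_u^{(2)}\big)\Big]\dd s\dd t\dd u.$$
Given the covariates, $\varphi^{(1)}$ and $\varphi^{(2)}$ are independent and centered. The expectation in the integrand is therefore
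$$\E[\chi_tF_sF_u]+2\,\E\big[q_t(X_t)\varphi_s\varphi_u\big],$$
and Lemma \ref{bias} gives $|\E\hat S-\theta|\le C\delta$. By the decomposition of Hoeffding (1948),
\begin{equation}\label{hoef}
\hat S-\E\hat S=\frac2n\sum_{i=1}^n(\bar h_i-\E\bar h_i)+\zeta_n,\qquad\E\zeta_n^2\le\frac{2\,\E h_{12}^2}{n(n-1)},
\end{equation}
and the two terms are orthogonal. Together with Lemma \ref{mom}, this proves {\it (i)}.

Next, $V=2\iint_{s<u}(1-u)\E[\varphi_s\varphi_u]\dd s\dd u$ is the value that $\theta$ takes when $q_t$ is replaced by $1$. Hence
\begin{equation}\label{diffV}
\theta-V=2\int_0^1\E\big[(q_t(X_t)-1)\,\xi_t\big]\dd t,
\end{equation}
and {\it (ii)} follows from the Cauchy--Schwarz inequality and Lemma \ref{xi}. For {\it (iii)}, condition on $X$ in the definition of $\theta$ and use $q_t\ge1/(2B^2)$. $\Box$

\section{Proof of Theorem \ref{clt} and Corollary \ref{local}}

We have $I(\delta)\le C\delta^{1-\gamma}$ if $\gamma>1$, and $I(\delta)\le\log(e/\delta)$ if $\gamma\le1$. So, for every $\gamma$,
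\begin{equation}\label{choice}
\frac{I(\delta_n)\log(e/\delta_n)}{n^2}\le C\Big(\delta_n^2+\frac{\log^2n}{n^2}\Big).
\end{equation}
It is enough to prove the theorem for deterministic weights. Indeed, convergence along every sequence of weights is uniform in the weights, and one may then condition on them.

If $\gamma<3$, then $n\delta_n^2\to0$. By Theorem \ref{main}, Lemma \ref{mom} and \eqref{choice}, we get $\sqrt n(\E\hat S-\theta)\to0$ and $\E h_{12}^2=o(n)$. In particular, $\sqrt n\,\zeta_n\to0$ in $L^2$ in \eqref{hoef}.

Let $\tau_n^2=4\,\var(\bar h_1)$. All the moments of $\bar h_1$ are bounded by Lemma \ref{mom}, and we show that $\tau_n$ is bounded away from zero. The variable $\bar h_1$ is the sum of a constant, a single integral and a double integral with respect to $N^{(1)}$, with bounded kernels that depend on $X^{(1)}$. The kernel of the double integral is
$$(1-u)\,\E[W(s,u)|X^{(1)}]\ge\frac{1-u}{2B^2}.$$
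Given $(X^{(1)},\lambda^{(1)})$, compensated Poisson integrals of different orders are orthogonal (Last and Penrose, 2017, Chapter 12). Keeping only the order two, we obtain
$$\tau_n^2\ge c\,\E\iint_{s<u}(1-u)^2\lambda_s\lambda_u\dd s\dd u\ge\frac c2\,\E\Big(\int_0^1(1-s)^2\lambda_s\dd s\Big)^2.$$
Since $\lambda\le L$, the last integral is at least $\Lambda(1)^3/(3L^2)$. Thus $\tau_n^2\ge c(\E N_1)^6$. Lyapunov's theorem and \eqref{hoef} now show that $\sqrt n(\hat S-\theta)/\tau_n$ converges in law to $\mathcal N(0,1)$.

Put $\hat h_i=(n-1)^{-1}\sum_{j\ne i}h_{ij}$. Conditioning on the $i$-th copy gives
$$\E(\hat h_i-\bar h_i)^2\le\frac{\E h_{12}^2}{n-1}\to0.$$
The empirical standard deviation of the $\hat h_i$ is $\hat\tau/2$. It differs from that of the $\bar h_i$ by at most $(n^{-1}\sum_i(\hat h_i-\bar h_i)^2)^{1/2}$. As the $\bar h_i$ are i.i.d.\ with bounded fourth moments, $\hat\tau-\tau_n\to0$ in probability. This proves Theorem \ref{clt}.

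Under ${\bf H_1^{\it n}}$, we have $V=vd_n^2$ for a fixed $v>0$, and $|\varphi|\le d_n\sup|\Delta|$. Moreover $\E N_1$ is fixed and positive. By Theorem \ref{main} {\it (ii)} and {\it (iii)}, under either assumption of Corollary \ref{local}, $\theta/d_n^2$ lies in a fixed compact subset of $]0,\infty[$ with probability tending to one. Since
$$\frac{\sqrt n\,\hat S}{\hat\tau}=\frac{\sqrt n(\hat S-\theta)}{\hat\tau}+\frac{\sqrt n\,\theta}{\hat\tau},$$
the power tends to one if $\sqrt n\,d_n^2\to\infty$. It stays away from one along any subsequence on which $\sqrt n\,d_n^2$ is bounded. $\Box$

\section{Proof of Theorem \ref{rates} and Corollary \ref{diff}}

\subsection{Auxiliary results}

The two lemmas below hold for every law $P$ of $X$, with constants that depend only on $L$ and $\alpha$. We write $w(s,u)=1-s\vee u$, so that
$$V=\iint w(s,u)\,\E[\varphi_s\varphi_u]\dd s\dd u,\qquad Q(g)=\iint w(s,u)\,\E[g(Z_s)g(Z_u)]\dd s\dd u.$$

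\begin{lem}\label{lower} We have $R_n^+(\{P\})\ge c\,n^{-1/2}$. For every admissible family, we have $R_n(\{P\})\ge c\sum_kQ(g_k)$. If the $g_k$ are nonnegative, the same bound holds for $R_n^+(\{P\})$.
\end{lem}

\noindent{\bf Proof.} If the law of the data under an alternative is at total variation distance less than $1-\alpha$ from a mixture of null laws, then the separation rate is at least the value of $V$ under that alternative.

First compare $\lambda=L/2$ with $\lambda=(1+\varepsilon\zeta)L/2$, where $\zeta$ is a random sign independent of $X$ and $\varepsilon\le1$. This frailty is positively correlated, and $V=L^2\varepsilon^2/12$. The second moment of the likelihood ratio of the sample is $\cosh(L\varepsilon^2/2)^n\le\exp(nL^2\varepsilon^4/8)$. Taking $\varepsilon^2=c\,n^{-1/2}$ proves the first claim.

Now let $(g_k)$ be admissible, and put $H(z,z')=\sum_kg_k(z)g_k(z')$. Then $H(z,z)\le1$ and $\iint H^2\dd\nu\dd\nu\le n^{-2}$. Let $\varepsilon\le1/2$, let $\zeta=(\zeta_k)$ be a standard Gaussian vector independent of $X$, and let $\Phi$ be the standard normal distribution function. Set
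$$f_\zeta(z)=L\,\Phi\Big(\frac{\varepsilon\sum_k\zeta_kg_k(z)}{\sqrt{1-\varepsilon^2H(z,z)}}\Big).$$
In the null mixture, $\zeta$ is drawn once and every copy has intensity $f_\zeta(Z_t^{(i)})$. In the alternative, $\zeta$ is drawn anew for each copy and is hidden.

Observe that $f_\zeta(z)/L$ is the probability, given $\zeta$, that the standard normal variable
\begin{equation}\label{gauss}
\varepsilon\sum_k\zeta_kg_k(z)+\sqrt{1-\varepsilon^2H(z,z)}\ \zeta'
\end{equation}
is positive, where $\zeta'$ is a further independent standard normal variable. Two jointly Gaussian standard variables with correlation $r$ are both positive with probability $1/4+\arcsin(r)/(2\pi)$. Hence
$$\E f_\zeta(z)=\frac L2,\qquad{\rm cov}\big(f_\zeta(z),f_\zeta(z')\big)=\frac{L^2}{2\pi}\arcsin\big(\varepsilon^2H(z,z')\big).$$
The alternative thus satisfies \eqref{model}, and its frailty is positively correlated if $H\ge0$. The Taylor coefficients of $\arcsin x-x$ are nonnegative. By the Schur product theorem, the kernel $\arcsin(\varepsilon^2H)-\varepsilon^2H$ is positive semidefinite, so that
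$$V\ge\frac{L^2\varepsilon^2}{2\pi}\sum_kQ(g_k).$$

We generate both experiments by thinning. For each copy $i$, draw a Poisson process of candidate times with rate $L$. Keep a candidate $t$ if \eqref{gauss} is positive at $z=Z^{(i)}_t$, with a new $\zeta'$ for each candidate. Given the covariates and the candidates, the data are in both experiments the same function of a centered Gaussian vector. Let $\Sigma_0$ and $\Sigma_1$ be its two covariance matrices. Both dominate $3/4$ times the identity. The entries of $\Sigma=\Sigma_0-\Sigma_1$ vanish for two candidates of the same copy, and equal $\varepsilon^2H(z,z')$ otherwise. The sum of the two Kullback--Leibler divergences between these Gaussian laws is
$$\tfrac12\,{\rm tr}\big(\Sigma_0^{-1}\Sigma\,\Sigma_1^{-1}\Sigma\big)\le\|\Sigma\|_{\HS}^2,$$
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. By Pinsker's inequality, the total variation distance between the two experiments is at most
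$$\E\|\Sigma\|_\HS\le\Big(n(n-1)L^2\varepsilon^4\iint H^2\dd\nu\dd\nu\Big)^{1/2}\le L\varepsilon^2.$$
It remains to fix $\varepsilon$ so that $L\varepsilon^2<1-\alpha$. $\Box$

\begin{lem}\label{pair} Let $k$ and $G$ be symmetric Borel kernels on $[0,1]\times E$. Suppose that $|k|\le1$, and that $G$ defines a Hilbert--Schmidt operator on $L^2(\nu)$ with operator norm at most $1$. Set
\begin{eqnarray*}
\hat T&=&\frac1n\sum_i\iint_{s\ne u}k(Z_s^{(i)},Z_u^{(i)})\dd N^{(i)}_s\dd N_u^{(i)}\\
&&-\ \frac1{n(n-1)}\sum_{i\ne j}\iint G(Z_s^{(i)},Z_u^{(j)})\dd N_s^{(i)}\dd N_u^{(j)}.
\end{eqnarray*}
Then $\var(\hat T)\le C(n^{-1}+n^{-2}\|G\|_\HS^2)$ and
$$\E\hat T=\iint\E\Big[k(Z_s,Z_u)\big(\varphi_s\varphi_u+f(Z_s)f(Z_u)\big)\Big]\dd s\dd u-\langle f,Gf\rangle.$$
\end{lem}

\noindent{\bf Proof.} The mean follows from the Mecke formula and \eqref{model}. The first sum has independent terms bounded by $(N_1^{(i)})^2$. For the second, we use
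$$\E\Big(\int g(Z_s)\dd N_s\Big)^2\le(L+L^2)\langle g,g\rangle,\qquad g\in L^2(\nu).$$
Applied twice, this bounds the second moment of each term by $C\|G\|_\HS^2$. The conditional mean of a term given the $i$-th copy is $\int(Gf)(Z_s^{(i)})\dd N_s^{(i)}$, whose second moment is at most $C$. Hoeffding's decomposition concludes the proof. $\Box$

\subsection{Proof of Theorem \ref{rates}}

We use the following consequence of Chebyshev's inequality. Suppose that a statistic has standard deviation at most $r$ in every model, and mean at most $r$ under ${\bf H_0}$. Then rejecting when it exceeds a large multiple of $r$ gives errors below $\alpha/4$ under ${\bf H_0}$ and under every model in which its mean exceeds $Cr$. Since $V\le L^2$, we may assume in the upper bounds that $n$ is large.

\medskip
\noindent{\it (i)} Let $m=\lceil(Bn)^{2/(\gamma+1)}\rceil\ge2$ and $\delta=1/m$. Divide $[0,1]$ into $m$ intervals $J$ of length $\delta$, and let the $g_k$ be the indicators of the sets $J\times A$, $A\in\mathcal P_\delta$. This family is admissible, because
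$$\sum_{J,A}\nu(J\times A)^2\le\max_{J,A}\nu(J\times A)\le B^2\delta^{1+\gamma}\le n^{-2}.$$
By (M3), if $\delta/2\le u-s\le\delta$, then $X_s$ and $X_u$ lie in the same cell with probability at least $1/B$. Such pairs $(s,u)$ fill an area $\delta^2/8$ of each square $J^2$, and at least $m/3$ of the intervals lie in $[0,1/2]$. Hence
$$\sum_kQ(g_k)=2\sum_{J,A}\iint_{s<u,\ s,u\in J}(1-u)\,\P(X_s\in A,X_u\in A)\dd s\dd u\ge\frac{\delta}{24B}.$$
Lemma \ref{lower} gives the lower bound.

For the upper bound, apply Lemma \ref{pair} to the symmetric kernels given, for $z=(s,x)$, $z'=(u,y)$ and $s\le u$, by
$$k(z,z')=w(s,u)\mathbf 1_{\{u-s>r_n\}},\qquad G(z,z')=k(z,z')\,\frac{p_{s,u}(x,y)}{p_s(x)p_u(y)},$$
with $G=0$ wherever $k=0$. The kernel $G$ is nonnegative and $\int G(\cdot,z')\nu({\rm d}z')\le1$ a.e., so its operator norm is at most $1$. The terms of $\E\hat T$ that involve $f$ cancel, and thus $|\E\hat T-V|\le2L^2r_n$. By (M1) and (M2), $\|G\|_\HS^2\le CI(r_n)$. Finally $I(r_n)\le Cr_n^{1-\gamma\vee3}=Cn^2r_n^2$, so that $\var(\hat T)\le Cr_n^2$.

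\medskip
\noindent{\it (ii)} Take $\delta=\delta_n$ and $\omega_t(A)=\mu(A)$. By Theorem \ref{main} and \eqref{choice}, both $|\E\hat S-\theta|$ and the standard deviation of $\hat S$ are at most $C\bar r_n$. Moreover $\theta=0$ under ${\bf H_0}$, and $\theta\ge V/(2B^2)$ for positively correlated frailties.

\medskip
\noindent{\it (iii)} Take $\delta=(C_0n^{-1}\log n)^{1/\gamma}$, where $C_0$ is a large constant. We use $m=\lfloor n/2\rfloor$ auxiliary paths for the weights and the other copies for $\hat S$. Let $n_t(A)$ be the number of auxiliary paths in $A$ at time $t$, and put
$$\tilde\omega_t(A)=\frac{1+n_t(A)}{m+1}.$$
Let $\omega_t(A)$ be the closest point to $\tilde\omega_t(A)$ in the interval \eqref{weights}. Theorem \ref{main}, applied conditionally on the weights, gives $\E(\hat S-\theta)^2\le C(\delta^2+1/n)$. It is therefore enough to prove that $\E(\theta-V)^2\le C/n$.

Write $p=p(t,A)=\P(X_t\in A)$. By \eqref{diffV} and Lemma \ref{xi},
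\begin{equation}\label{lin}
\theta-V=2\int_0^1\sum_A\Big(\frac{p}{\omega_t(A)}-1\Big)y_t(A)\dd t,
\end{equation}
where $y_t(A)=\E[\xi_t\mathbf 1_{\{X_t\in A\}}]$ is deterministic and $|y_t(A)|\le L^2p$. As $n_t(A)$ is binomial,
$$\E\,\frac p{\tilde\omega_t(A)}=1-(1-p)^{m+1}.$$
We have $mp\ge C_0\log n/(3B^2)$, and $\omega_t(A)=\tilde\omega_t(A)$ whenever $p/2\le\tilde\omega_t(A)\le2p$. By Chernoff's bound, this fails with probability at most $n^{-2}$ if $C_0$ is large enough. Since $p/\tilde\omega_t(A)\le m+1$ and $p/\omega_t(A)\le2B^2$, we obtain $|\E[p/\omega_t(A)]-1|\le C/n$. Hence $|\E\theta-V|\le C/n$.

Replacing one auxiliary path changes at most two weights at each time, each by at most $1/(m+1)$. The corresponding terms in \eqref{lin} change by at most $Cp^2/(n\mu(A)^2)\le C/n$. So $\theta$ changes by at most $C/n$, and the Efron--Stein inequality (Boucheron et al., 2013, Chapter 3) gives $\var(\theta)\le C/n$.

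\medskip
\noindent{\it (iv)} Truncating $\tilde p_t$ to $[1/B,B]$ does not increase its risk. Take $\delta=\delta_n$ and $\omega_t(A)=\int_A\tilde p_t\dd\mu$, and compute $\hat S$ from the other copies. By \eqref{eta} and Markov's inequality, $\eta^2\le C\varepsilon_n$ with probability at least $1-\alpha/4$. On this event, Theorem \ref{main} {\it (ii)} with $\ell=L$ gives
$$\theta\ge V-C\eta\sqrt V\ge V/2-C\varepsilon_n.$$
We conclude as in {\it (ii)}, conditionally on the weights. $\Box$

\subsection{Proof of Corollary \ref{diff}}

Apply Theorem \ref{rates} with $\gamma=d/2$. Parts {\it (i)} and {\it (ii)} give the bounds on $R_n^+(\mathcal X)$, and part {\it (iii)} covers $R_n(\mathcal X)$ for $d\le3$. Under the Sobolev bound, the Fourier projection estimator with frequencies up to $m$ has risk at most $C(m^{-6}+m^d/n)$. We may thus take $\varepsilon_n=Cn^{-6/(d+6)}$ in part {\it (iv)}. The exponent $6/(d+6)$ is at least $1/2$ if $d\le6$, and at least $4/(d+2)$ if $d\ge6$. Hence $\varepsilon_n\le Cr_n$. $\Box$

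\section{Proof of Theorem \ref{general}}

The lower bound is Lemma \ref{lower}. For the upper bound, we first turn the definition of $\kappa_n$ into a bound on the quadratic form $Q$, and then choose the kernels of Lemma \ref{pair}.

\subsection{Auxiliary result}

\begin{lem}\label{dual} There is a Borel function $\beta$ with $0\le\beta\le2$ such that
\begin{equation}\label{eq:dual}
\int\beta\dd\nu+\sum_k\Big(Q(g_k)-\int\beta g_k^2\dd\nu\Big)\le2\kappa_n
\end{equation}
for every finite family in $L^2(\nu)$ with $\sum_{k,l}\langle g_k,g_l\rangle^2\le n^{-2}$. In particular, $\int\beta\dd\nu\le2\kappa_n$.
\end{lem}

\noindent{\bf Proof.} The left-hand side of \eqref{eq:dual} is an affine function of the operator $\sum_kg_k\otimes g_k$. This operator ranges over the convex set of positive finite-rank operators with Hilbert--Schmidt norm at most $1/n$. The left-hand side is also affine and weak$^*$ continuous in $\beta$, which ranges over a convex weak$^*$ compact subset of $L^\infty(\nu)$. Under these conditions, the minimum over $\beta$ and the supremum over the operators can be exchanged (Fan, 1953, Theorem 2). It is thus enough to find a suitable $\beta$ for each family.

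Put $\sigma^2=\sum_kg_k^2$ and $\beta=2\cdot\mathbf 1_{\{\sigma>1\}}$. The left-hand side becomes
$$\sum_kQ(g_k)-2\int(\sigma^2-1)_+\dd\nu.$$
The family $g_k'=g_k/(1\vee\sigma)$ is admissible, since the division reduces the absolute value of the kernel $\sum_kg_k(z)g_k(z')$. Moreover $\sum_k(g_k-g_k')^2=(\sigma-1)_+^2\le(\sigma^2-1)_+$. Using $Q(g)\le\langle g,g\rangle$, we get
$$\sum_kQ(g_k)\le2\sum_kQ(g_k')+2\sum_kQ(g_k-g_k')\le2\kappa_n+2\int(\sigma^2-1)_+\dd\nu,$$
as required. The last claim is the case of the zero family. $\Box$

\subsection{Proof of Theorem \ref{general}}

Let $\beta_j=2^j\rho_n$. Partition $[0,1]\times E$ into the sets $S_0=\{\beta\le\beta_0\}$ and $S_j=\{\beta_{j-1}<\beta\le\beta_j\}$, $1\le j<m$, where $m\le C(1+|\log\rho_n|)$. By Lemma \ref{dual},
\begin{equation}\label{levels}
\sum_j\beta_j\,\nu(S_j)\le\rho_n+2\int\beta\dd\nu\le5\rho_n.
\end{equation}
The restriction of $Q$ to $L^2(S_j,\nu)$ is the quadratic form of a positive operator $K_j$ of norm at most $1$. Let $E_j$ be its spectral subspace for the interval $]2\beta_j,\infty[$.

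Take finitely many orthonormal vectors $e_k$, each in one of the spaces $E_j$. Put $a_k=Q(e_k)$ and $|a|^2=\sum_ka_k^2$. If $e_k\in E_j$, then $a_k\ge2\beta_j\ge2\int\beta e_k^2\dd\nu$. We apply \eqref{eq:dual} to the family $g_k=(a_k/(n|a|))^{1/2}e_k$ and obtain
$$\frac{|a|}{2n}\le2\kappa_n.$$
Since every $a_k$ is at least $2\rho_n$, the spaces $E_j$ have finite dimension. We may therefore let the $e_k$ run through eigenbases of the $K_j$ on the $E_j$. The kernel $G=\sum_ka_k\,e_k\otimes e_k$ then has operator norm at most $1$, and $\|G\|_\HS\le4n\kappa_n$.

Apply Lemma \ref{pair} with this $G$ and with the kernel that equals $w(s,u)$ when $(s,x)$ and $(u,y)$ lie in the same set $S_j$, and $0$ otherwise. We get $\var(\hat T)\le C\rho_n^2$ and, with $f_j=f\mathbf 1_{S_j}$,
$$\E\hat T=\sum_jV_j+\sum_j\langle f_j,(K_j-G)f_j\rangle,\qquad V_j=\int_0^1\E\Big(\int_0^t\mathbf 1_{S_j}(Z_s)\varphi_s\dd s\Big)^2\dd t.$$
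On $L^2(S_j,\nu)$, the operator $K_j-G$ is positive with norm at most $2\beta_j$. By \eqref{levels}, the second sum lies in $[0,10L^2\rho_n]$. The first sum vanishes under ${\bf H_0}$, and is always at least $V/m$ by the Cauchy--Schwarz inequality. Rejecting when $\hat T$ exceeds a large multiple of $\rho_n$ therefore gives a total error of at most $\alpha$ against $V\ge Cm\rho_n$. $\Box$

\bigskip\bigskip
\centerline{\Large\bf References}
\bigskip

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Aronson, D.G. (1968). Non-negative solutions of linear parabolic equations, {\it Ann. Scuola Norm. Sup. Pisa, 22}, 607--694.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates, {\it Sankhy\=a A, 50}, 381--393.

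Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}, Oxford University Press.

Cadre, B., Massiot, G. and Truquet, L. (2016). A nonparametric test for Cox processes, arXiv:1603.06786.

Christgau, A.M., Petersen, L. and Hansen, N.R. (2023). Nonparametric conditional local independence testing, {\it Ann. Statist., 51}, 2116--2144.

Das, S.R., Duffie, D., Kapadia, N. and Saita, L. (2007). Common failings: how corporate defaults are correlated, {\it J. Finance, 62}, 93--117.

Dean, C. and Lawless, J.F. (1989). Tests for detecting overdispersion in Poisson regression models, {\it J. Amer. Statist. Assoc., 84}, 467--472.

Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach, arXiv:2609.08783.

Fan, K. (1953). Minimax theorems, {\it Proc. Nat. Acad. Sci. USA, 39}, 42--47.

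Goris, R.L.T., Movshon, J.A. and Simoncelli, E.P. (2014). Partitioning neuronal variability, {\it Nature Neuroscience, 17}, 858--865.

Gu, J. (2016). Neyman's $C(\alpha)$ test for unobserved heterogeneity, {\it Econometric Theory, 32}, 1483--1522.

Hardy, G.H., Littlewood, J.E. and P\'olya, G. (1952). {\it Inequalities, 2nd Ed.}, Cambridge University Press.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution, {\it Ann. Math. Statist., 19}, 293--325.

Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, {\it Comm. Math. Phys., 104}, 1--19.

Lando, D. and Nielsen, M.S. (2010). Correlation in corporate defaults: contagion or conditional independence? {\it J. Financial Intermediation, 19}, 355--372.

Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}, Cambridge University Press.

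Lyons, T.J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result, {\it Ast\'erisque, 157--158}, 249--271.

M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic, {\it Statistics, 37}, 179--188.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization, {\it Optim. Methods Softw., 9}, 141--160.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals, {\it IMS Collections, 2}, 335--421.

Shah, R.D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure, {\it Ann. Statist., 48}, 1514--1538.

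Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design, {\it Ann. Statist., 48}, 3589--3618.

\endgroup

\end{document}
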